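# The Price of Mean-Field Encoders in Time Series Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational autoencoders for time series often use a Markovian encoder, and recent PAC-Bayesian guarantees rely on its stability. Yet an additive reconstruction loss only sees the marginals of the encoder, and a learned prior can adapt to a factorised one. We ask whether the Markovian structure is needed once the latent space, the prior and the decoder are all free. Consider dependent data from a strongly mixing finite-state hidden Markov model, with a bounded loss. A stable Markovian encoder then attains the best possible evidence lower bound. We show that every mean-field encoder of sensitivity $S\ge2$ misses this optimum by at least order $1/S$ per time step, and that this is sharp up to a factor $\log S$. The proof rests on an inequality showing that any stable, nearly optimal encoder nearly satisfies Bayes' rule for the true data distribution, whatever the prior. We also treat Gaussian decoders, and unstable encoders whose prior has finite memory. No constant depends on the length of the trajectory.

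## 1 Introduction

Electricity demand, physiological signals and asset prices are commonly modelled as noisy observations of a hidden state. Variational Autoencoders (VAEs; Kingma and Welling, 2014) learn such models by maximising the Evidence Lower Bound (ELBO) over a prior, a decoder and an encoder. One of the first design choices is the form of the encoder. A *mean-field* encoder draws the latent variables independently given the observed trajectory. A *structured* encoder draws them as a Markov chain, for instance backwards in time (Campbell et al., 2021; Chagneux et al., 2024).

Hashimoto-Cullen et al. (2026) recently extended the PAC-Bayesian guarantees of Mbacke et al. (2023) to backward Markovian encoders. Their bound has two complexity terms: the divergence from the encoder to the prior, and the sensitivity of the encoder to the observations. Their loss is a sum of terms that each involve one latent variable. Replacing their encoder by the product of its marginals therefore changes neither the reconstruction risk nor the sensitivity of the marginals. Only the divergence changes, and the prior may be refitted. This raises a question which, to our knowledge, has not been studied:

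> *Once the latent space, the prior and the decoder are free, can a stable mean-field encoder do as well as a Markovian one?*

Observing that the posterior is not a product does not settle this, because the posterior moves with the prior. In fact, mean-field encoders can come arbitrarily close to the optimal ELBO. We show that they do so only by becoming unstable, and only with a prior of large memory.

**Contributions.**

- We prove that stability makes the ELBO a certificate for inference. In identifiable models, any encoder with gap $\mathcal G$ per step and sensitivity $S$ has mean squared smoothing error $O(\sqrt{\mathcal G(1+S)})$, for any prior. This is sharp up to a logarithmic factor.
- We deduce that the best gap of a mean-field encoder of sensitivity $S$ lies between $c/S$ and $C\log S/S$, unless the data are i.i.d. We also prove a certificate with explicit constants, and a lower bound, for the squared loss.
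- Without any stability requirement, we show that the best mean-field gap with $B$ latent states and a prior of lookback $\mathsf L$ is of order $(\mathsf L\log B)^{-2}$.

**Outline.** Section 2 sets the notation and reviews earlier work. Section 3 states and discusses the results, and Section 4 lists what remains open. Proofs are in Appendix A.

## 2 Background and Related Works

We write $x=x_{1:T}$ and $x_J=(x_t)_{t\in J}$. An *$r$-window* is a set of $r$ consecutive times in $\{1,\dots,T\}$. All spaces are standard Borel, logarithms are natural, and total variation distances take values in $[0,1]$.

**Variational Autoencoders.** Fix a family $(g_y)_{y\in\mathsf Y}$ of probability densities on $(\mathsf X,\lambda)$. Reconstructing $x_t$ by $y$ incurs the loss $-\log g_y(x_t)$. A VAE consists of a latent space $\mathsf Z$, a prior $p$ on $\mathsf Z^T$, decoding maps $y_t:\mathsf Z\to\mathsf Y$, and an encoder $q(\mathrm dz\mid x)$. Put $Y_t=y_t(z_t)$.

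Let $\mathcal D$ denote the law of the data, as well as its marginal and conditional densities. The VAE defines two joint laws,
$$Q=\mathcal D(\mathrm dx)\,q(\mathrm dz\mid x),\qquad P=p(\mathrm dz)\prod_{t=1}^Tg_{Y_t}(x_t)\lambda(\mathrm dx_t).$$
Its *gap* is the excess of the negative ELBO over the entropy of the data, per time step:
$$\mathcal G=\frac1T\,\mathbb E_{\mathcal D}\Big[-\mathbb E_{q(\cdot\mid x)}\sum_t\log g_{Y_t}(x_t)+\mathrm{KL}(q(\cdot\mid x)\|p)+\log\mathcal D(x)\Big]=\frac1T\mathrm{KL}(Q\|P).$$
The VAE is *mean-field* if $q(\mathrm dz\mid x)=\prod_tq_t(\mathrm dz_t\mid x)$. Each factor may depend on the whole trajectory, and deterministic encoders are included.

**Sensitivity.** Let $q_J(\cdot\mid x)$ be the law of $Y_J$ under the encoder. Define
$$w_{J,j}=\sup_{x,x'}\|q_J(\cdot\mid x)-q_J(\cdot\mid x')\|_{\rm TV},\qquad S_r=\frac1T\sum_{J}\sum_{j=1}^Tw_{J,j},$$
where $x$ and $x'$ differ only at time $j$, and $J$ ranges over the $r$-windows. Mean-field encoders satisfy $S_r\le rS_1$.

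The assumptions of Hashimoto-Cullen et al. (2026) control this quantity. Their backward kernels have Dobrushin coefficient at most $\rho<1$, and the kernel that draws $z_k$ moves by at most $C_0\mathrm d_k(x,x')$ in total variation. Suppose that $\mathrm d_k(x,x')\le\sum_ja_{kj}\mathbf 1\{x_j\ne x_j'\}$. Couple the two chains step by step. The disagreement probabilities then satisfy $e_k\le\rho e_{k+1}+C_0\mathrm d_k$, so
$$S_r\le\frac{rC_0}{T(1-\rho)}\sum_{k,j}a_{kj}.$$
If each $\mathrm d_k$ involves one observation and is at most $\Delta$, this gives $S_r\le rC_0\Delta/(1-\rho)$, a constant multiple of their stability term.

**Approximation error of factorised encoders.** Turner and Sahani (2011) analysed the bias of mean-field inference in linear state space models. Razavi et al. (2019) bounded from below the divergence between a mean-field Gaussian and a fixed autoregressive prior. Bayer et al. (2021) studied encoders that see only part of the trajectory. Dai and Wipf (2019) showed that the gap can vanish when the decoder noise tends to zero, whereas here the loss is fixed.

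The closest result is due to Shekhovtsov et al. (2022), who characterise the exponential family VAEs whose ELBO is exactly tight. Their approximate version requires every latent configuration to have posterior probability at least $\alpha$, and loses a factor $\alpha^{-2}$. For a trajectory, this factor is exponential in $T$. Our bounds need no such positivity and are uniform in $T$.

**Smoothing guarantees.** Chagneux et al. (2024) control the smoothing error of backward variational approximations of a strongly mixing model. For a fixed model of this kind, Marton's (1996) transport inequality also turns a small divergence into a small smoothing error. Below, the prior is arbitrary. It need not be Markovian, mixing, or close to the true one.

## 3 Bounds on the Gap of Mean-Field Encoders

We first work under two assumptions.

**H1.** The measure $\lambda$ is a probability, and $|\log g_y(x)|\le b$ for all $x$ and $y$.

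**H2.** The data come from a stationary hidden Markov model $P^\star$. Its states $s_t$ lie in a set $\mathsf S\subset\mathsf Y$ of finite size $K$, its transition matrix $m$ has positive entries, and its emission densities are $g_s$.

Positive constants $c,C$ depend only on this model and on $b$. They may change from line to line, and $C_r$ may also depend on $r$.

The true smoother $q^\star=P^\star(\cdot\mid x)$ is a backward Markov chain. With the true prior, it has gap zero, $K$ latent states, and $S_r\le C_r$ (Lemma 6). This is the benchmark for what follows.

For an $r$-window $J$ and $u\in\mathsf X^J$, define
$$R_J(x,u)=\mathbb E_{q(\cdot\mid x)}\prod_{t\in J}\frac{g_{Y_t}(u_t)}{g_{Y_t}(x_t)},\qquad R^\star_J(x,u)=\frac{\mathcal D(u,x_{J^c})}{\mathcal D(x)}.$$
By Bayes' rule, $R_J=R_J^\star$ for the exact posterior of any model that generates $\mathcal D$. Identities of this kind underlie empirical Bayes estimation (Robbins, 1956). Our first result is a robust version.

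**Proposition 1.** *Assume H1–H2. For every $T\ge r\ge 1$ and every VAE,*
$$\frac1T\sum_J\mathbb E_{\mathcal D}\int\big(R_J(x,u)-R^\star_J(x,u)\big)^2\lambda^{\otimes r}(\mathrm du)\le C_r\sqrt{\mathcal G\,(1+S_r)}.$$

*Proof.* See Appendix A.1. ∎

**Corollary 2.** *Assume in addition that $\mathsf Y=\mathsf S$ and that the $g_s$ are linearly independent in $L^2(\lambda)$. Then*
$$\frac1T\sum_J\mathbb E_{\mathcal D}\|q_J(\cdot\mid x)-q_J^\star(\cdot\mid x)\|_{\rm TV}^2\le C_r\sqrt{\mathcal G\,(1+S_r)}.\tag{1}$$

*Proof.* For $y\in\mathsf S^J$, write $g_y(u)=\prod_{t\in J}g_{y_t}(u_t)$. Then
$$R_J-R_J^\star=\sum_y\frac{q_J(y\mid x)-q^\star_J(y\mid x)}{g_y(x_J)}\,g_y(u).$$
The finitely many functions $g_y$ are linearly independent, and $g_y(x_J)\le e^{rb}$. The total variation distance is therefore at most $C_r$ times the $L^2$ norm of this sum. ∎

The next proposition answers the question of the introduction.

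**Proposition 3.** *Assume H1–H2 and that the data are not i.i.d.*

1. *For $T\ge C$, every mean-field VAE, with any latent space, prior and decoding maps, satisfies*
$$\mathcal G\ge\frac{c}{1+S_1}.$$
2. *For all integers $2\le n\le T$, there is a mean-field VAE with $S_1\le n$ and $\mathcal G\le C\log n/n$.*
3. *For all integers $n\ge2$, all $\theta\in[1/n,1]$ and all $T\ge n/\theta$, there is a VAE with $S_1\le C\theta n$ and $\mathcal G\le C\theta\log n/n$ for which the left side of (1), with $r=1$, is at least $c\theta$.*

*Proof.* See Appendix A.2. ∎

Dependence is necessary in the first statement: for i.i.d. data, an i.i.d. prior and its posterior give a mean-field VAE with gap zero. For every other model in H2, a mean-field encoder needs sensitivity at least of order $1/\varepsilon$ to reach gap $\varepsilon$. Only a structured encoder can make the gap vanish while remaining stable.

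The third statement shows that (1) is sharp up to a factor $\sqrt{\log n}$. With $\theta=1$, it also shows that stability cannot be dropped. The gap may tend to zero while the encoder misstates the posterior uncertainty at every time step.

The proof of Proposition 1 hides a sparse random set of observations and applies the chain rule. This device is related to the pinning argument of Montanari (2008). The upper bound concatenates block codes, whose redundancy $\log n/n$ is classical (Zhang et al., 1997). Concatenation is also used for update-efficient coding by Mazumdar et al. (2014).

**Gaussian decoders.** The squared loss is unbounded, so it falls outside H1. The following assumption replaces both H1 and H2.

**H3.** We have $\mathsf X=\mathsf Y=\mathbb R$, and $g_y$ is the $\mathcal N(y,1)$ density. The law $\mathcal D$ has a finite second moment and a positive $C^2$ density with $\|\nabla^2\log\mathcal D\|_{\rm op}\le\Lambda$.

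Let $F(x)=\mathbb E_{q(\cdot\mid x)}Y$ be the mean reconstruction. Let $F^\star(x)=x+\nabla\log\mathcal D(x)$. By Tweedie's formula, this is the true smoothing mean whenever the data are a signal plus independent standard Gaussian noise. Put
$$\mathcal E=\frac1T\mathbb E_{\mathcal D}\|\nabla F-\nabla F^\star\|_{\rm Frob}^2,\qquad \gamma=\max_{k\ge1}\Big|\frac1T\sum_{t\le T-k}\mathbb E_{\mathcal D}[\partial_t\log\mathcal D\;\partial_{t+k}\log\mathcal D]\Big|.$$

**Proposition 4.** *Assume H3, that $\mathcal G<\infty$, and that $F$ is $L_F$-Lipschitz for the Euclidean norm. Then*
$$\frac1T\mathbb E_{\mathcal D}|F-F^\star|^2\le2(1+\Lambda)\mathcal G+\sqrt{8\,\mathcal G\,\mathcal E}.\tag{2}$$
*If the encoder is mean-field, then $\mathcal G\ge c_\Lambda\gamma^4/(1+L_F)^2$, where $c_\Lambda>0$ depends only on $\Lambda$.*

*Proof.* See Appendix A.3. ∎

The quantity $\gamma$ measures dependence. For Gaussian data, it is the largest absolute sum along an off-diagonal of the precision matrix, divided by $T$. Under the Lipschitz assumptions of Mbacke et al. (2023), $L_F$ is at most the product of the encoder and decoder constants that appears in their guarantee.

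**Application to discrete latent spaces.** The discrete model of Hashimoto-Cullen et al. (2026) has $B$ latent states and a finite lookback. Say that a prior has *lookback* $\mathsf L\ge1$ if $p(z)=\prod_tp_t(z_t\mid z_{t-\mathsf L:t-1})$. With such priors, giving up stability is no longer enough.

**Proposition 5.** *Assume H1–H2 and that the data are not i.i.d. Let $B\ge2K$ and $T\ge C(\mathsf L\log B)^3$. Over all mean-field VAEs with $B$ latent states and a prior of lookback $\mathsf L$,*
$$\frac c{(\mathsf L\log B)^2}\le\inf\mathcal G\le\frac C{(\mathsf L\log B)^2}.$$

*Proof.* See Appendix A.4. ∎

With a first-order prior, a mean-field encoder thus needs $\exp(\Theta(\varepsilon^{-1/2}))$ states to come within $\varepsilon$ of a Markovian encoder with $K$ states.

The main content is the lower bound. It covers randomised encoders and fails for i.i.d. data, so it is not an effect of quantisation alone. The upper bound uses a random trellis code, an idea going back to Viterbi and Omura (1974). We analyse it by a second moment computation for paths in a tube, as in Gantert et al. (2011). Corrections of inverse squared logarithmic order are familiar from Brunet and Derrida (1997).

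## 4 Conclusion

On dependent data, a Markovian encoder can be both exact and stable. A mean-field encoder must trade one property for the other, however the latent space, the prior and the decoding maps are chosen. Stability also serves a purpose beyond generalisation: it ensures that a nearly optimal ELBO yields correct smoothing distributions.

Several points remain open. We do not know whether the logarithm in Proposition 3 is necessary, and we do not claim that the exponent of $L_F$ in Proposition 4 is optimal. All results concern the population objective. The lower bounds use the fact that each reconstruction depends on a single latent variable, so they do not cover convolutional or autoregressive decoders.

## References

- J. Bayer, M. Soelch, A. Mirchev, B. Kayalibay, P. van der Smagt. Mind the gap when conditioning amortised inference in sequential latent-variable models. *ICLR*, 2021.
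- H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- É. Brunet, B. Derrida. Shift in the velocity of a front due to a cutoff. *Phys. Rev. E*, 1997.
- A. Campbell, Y. Shi, T. Rainforth, A. Doucet. Online variational filtering and parameter learning. *NeurIPS*, 2021.
- M. Chagneux, É. Gassiat, P. Gloaguen, S. Le Corff. Additive smoothing error in backward variational inference for general state-space models. *JMLR*, 2024.
- B. Dai, D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.
- A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- N. Gantert, Y. Hu, Z. Shi. Asymptotics for the survival probability in a killed branching random walk. *Ann. Inst. H. Poincaré Probab. Statist.*, 2011.
- C. Hashimoto-Cullen, G. Agoua, B. Guedj, S. Le Corff. PAC-Bayesian reconstruction guarantees for time series variational autoencoders. arXiv preprint, 2026.
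- D. P. Kingma, M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- K. Marton. Bounding $\bar d$-distance by informational divergence. *Ann. Probab.*, 1996.
- A. Mazumdar, V. Chandar, G. W. Wornell. Update-efficiency and local repairability limits for capacity approaching codes. *IEEE J. Sel. Areas Commun.*, 2014.
- S. D. Mbacke, F. Clerc, P. Germain. Statistical guarantees for variational autoencoders using PAC-Bayesian theory. *NeurIPS*, 2023.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- A. Razavi, A. van den Oord, B. Poole, O. Vinyals. Preventing posterior collapse with δ-VAEs. *ICLR*, 2019.
- H. Robbins. An empirical Bayes approach to statistics. *Third Berkeley Symposium*, 1956.
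- A. Shekhovtsov, D. Schlesinger, B. Flach. VAE approximation error: ELBO and exponential families. *ICLR*, 2022.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- R. E. Turner, M. Sahani. Two problems with variational expectation maximisation for time series models. In *Bayesian Time Series Models*, 2011.
- A. J. Viterbi, J. K. Omura. Trellis encoding of memoryless discrete-time sources with a fidelity criterion. *IEEE Trans. Inf. Theory*, 1974.
- Z. Zhang, E.-H. Yang, V. K. Wei. The redundancy of source coding with a fidelity criterion, I. *IEEE Trans. Inf. Theory*, 1997.

**Broader Impact Statement.** The results are theoretical. They caution against trusting the uncertainty estimates of a VAE on the strength of its ELBO alone.

## A Proofs of Theoretical Results

Assume H1–H2, except in Appendix A.3. Let $\pi$ be the stationary law of $m$, and choose $\kappa$ with $\kappa^{-1}\le m(s,s')/\pi(s')\le\kappa$. Conditioning on the past changes the law of the next state by a factor at most $\kappa$. Hence
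$$\frac{\mathcal D(x_{u+1:v}\mid x_{1:u})}{\mathcal D(x_{u+1:v})}\in[\kappa^{-1},\kappa],\qquad\frac{P^\star(x_{u+1:v}\mid s_u)}{\mathcal D(x_{u+1:v})}\in[\kappa^{-1},\kappa].\tag{3}$$
The density of $r$ observations given any others is a mixture of products of emission densities, so it lies in $[e^{-rb},e^{rb}]$. Changing one observation changes $\log\mathcal D$ by at most $2b$.

**Lemma 6.** *The true smoother has $S_r\le C_r$, and $P^\star(s_t=s\mid x)\ge c$ for all $t,s,x$.*

*Proof.* Let $\phi_k$ be the filter given $x_{1:k}$. The backward kernel of $q^\star$ from $s_{k+1}=s'$ to $s_k=s$ is proportional to $\phi_k(s)m(s,s')$. It is therefore at least $(1-\rho)\phi_k(s)$, where $\rho=1-\min m/\max m$.

Changing $x_j$ leaves the kernels with $k<j$ unchanged. Thus $w_{J,j}\le\rho^{\,j-\max J}$ for $j>\max J$. The reversed chain also has positive transitions, which gives a geometric bound for $j<\min J$. Summing over $j$ proves the first claim.

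Given $x$ and the other states, the probabilities of any two values of $s_t$ have a bounded ratio. This proves the second claim. ∎

Call $f$ *additive* if $f(x)=\sum_tf_t(x_t)$ with bounded $f_t$.

**Lemma 7.** *If the data are not i.i.d., there is an $r$ such that*
$$\|\log\mathcal D(x_{1:r})-f-\psi\|_{L^2(\lambda^{\otimes r})}\ge e^{-rb}$$
*for every additive $f$ and every $\psi$ with $|\psi|\le2\log\kappa$.*

*Proof.* Let $\mathcal D_r$ be the density of $x_{1:r}$, and let $\Pi_r=\mathcal D_1^{\otimes r}$. The sequence $\mathrm{KL}(\mathcal D_r\|\Pi_r)$ is superadditive and not identically zero. Choose $r$ for which it is at least $1+4\log\kappa$.

Additive functions, including $\log\Pi_r$, have the same integral under $\mathcal D_r$ and $\Pi_r$. Therefore
$$1+4\log\kappa\le\mathrm{KL}(\mathcal D_r\|\Pi_r)+\mathrm{KL}(\Pi_r\|\mathcal D_r)=\int(\log\mathcal D_r-f)(\mathcal D_r-\Pi_r).$$
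Since $|\mathcal D_r-\Pi_r|\le e^{rb}$, the last integral is at most $e^{rb}\|\log\mathcal D_r-f-\psi\|_2+4\log\kappa$. ∎

### A.1 Proof of Proposition 1

Write $\Delta_J=R_J-R_J^\star$. Both ratios lie in $[e^{-2rb},e^{2rb}]$, so we may assume $\mathcal G\le1$.

*Step 1: hiding observations.* Split the windows into $r$ families according to their left endpoint modulo $r$. Each family consists of disjoint windows. Fix one family, and select each of its windows independently with probability $\delta\in(0,1]$.

For each window $J$ of the family, let $H_J$ be the union of the selected windows to its right, and let $O_J=(J\cup H_J)^c$. Define
$$e_J=\mathbb E_Q\,\mathrm{KL}\big(Q(x_J\in\cdot\mid z,x_{O_J})\,\big\|\,\textstyle\bigotimes_{t\in J}g_{Y_t}\big).$$
Apply the chain rule to $\mathrm{KL}(Q\|P)$, revealing first $z$, then the observations outside the selected windows, and then the selected windows from left to right. This gives $\sum_{J\text{ selected}}e_J\le T\mathcal G$. The set $O_J$ is independent of whether $J$ is selected, so
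$$\sum_J\mathbb E_{\rm sel}\,e_J\le T\mathcal G/\delta.\tag{4}$$

*Step 2: the conditional mean of $\Delta_J$.* Fix $J$ and $O=O_J$, and condition on $x_O$. Let $\tilde Q$ be the conditional law of $(Y_J,x_J)$ under $Q$. Let $\tilde P$ have the same marginal for $Y_J$, with $x_J$ then drawn from $\bigotimes_{t\in J}g_{Y_t}$. Let $a=\mathcal D(\cdot\mid x_O)$ and $\tilde a$ be the densities of $x_J$ under $\tilde Q$ and $\tilde P$. By data processing and the chain rule,
$$\mathbb E\,\mathrm{KL}(a\|\tilde a)+\mathbb E\,\mathrm{KL}\big(\tilde Q(\cdot\mid x_J)\|\tilde P(\cdot\mid x_J)\big)\le e_J.\tag{5}$$

Consider the bounded function $\varphi=\prod_{t\in J}g_{Y_t}(u_t)/g_{Y_t}(x_t)$. Direct integration gives
$$\mathbb E_{\tilde Q}[\varphi\mid x_J]=\mathbb E_{\mathcal D}[R_J\mid x_J,x_O],\qquad\mathbb E_{\tilde P}[\varphi\mid x_J]=\frac{\tilde a(u)}{\tilde a(x_J)},\qquad\mathbb E_{\mathcal D}[R^\star_J\mid x_J,x_O]=\frac{a(u)}{a(x_J)}.$$
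By Pinsker's inequality and (5), the first two quantities have mean squared difference at most $C_re_J$. The same holds for the last two after integrating over $u$. Indeed, $a$ and $\tilde a$ lie in $[e^{-rb},e^{rb}]$, and
$$\int(a-\tilde a)^2\le4e^{rb}\int(\sqrt a-\sqrt{\tilde a})^2\le4e^{rb}\,\mathrm{KL}(a\|\tilde a).$$
Consequently,
$$\int\mathbb E_{\mathcal D}\big(\mathbb E_{\mathcal D}[\Delta_J\mid x_J,x_O]\big)^2\lambda^{\otimes r}(\mathrm du)\le C_re_J.\tag{6}$$

*Step 3: the conditional variance.* Given $(x_J,x_O)$, only the observations in $H_J$ vary. Let $w^\star_{J,j}$ be the sensitivities of $q^\star$, and recall that $R_J^\star$ is the ratio $R_J$ of $q^\star$. The oscillation of $\Delta_J$ over $x_{H_J}$ is at most $e^{2rb}\sum_{j\in H_J}(w_{J,j}+w^\star_{J,j})$.

Since $\Delta_J$ is bounded, its conditional variance is at most $C_r$ times this oscillation. Each $j$ belongs to $H_J$ with probability at most $\delta$. Hence
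$$\mathbb E_{\rm sel}\,\mathbb E_{\mathcal D}\,\mathrm{Var}(\Delta_J\mid x_J,x_O)\le C_r\,\delta\sum_j(w_{J,j}+w^\star_{J,j}).\tag{7}$$

Combine (4), (6) and (7), sum over the $r$ families, and use Lemma 6. The left side of the proposition is then at most $C_r\{\mathcal G/\delta+\delta(1+S_r)\}$. Take $\delta=\sqrt{\mathcal G/(1+S_r)}$, or let $\delta\to0$ if $\mathcal G=0$. ∎

### A.2 Proof of Proposition 3

*Statement 1.* Take $r$ from Lemma 7, and let $T\ge2r$. For a mean-field encoder, $u\mapsto\log R_J(x,u)$ is additive. By (3), $\log R_J^\star(x,u)$ equals $\log\mathcal D(u)$ plus a constant in $u$, up to an error of at most $2\log\kappa$.

Lemma 7 gives $\|\log R_J-\log R_J^\star\|_2\ge e^{-rb}$. Both ratios are at least $e^{-2rb}$, so $\|R_J-R_J^\star\|_2\ge e^{-3rb}$ for every $J$ and $x$. There are at least $T/2$ windows, and Proposition 1 yields
$$e^{-6rb}/2\le C_r\sqrt{\mathcal G(1+rS_1)}.$$

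*Statement 2.* We use the strong functional representation lemma of Li and El Gamal (2018). For any pair $(X,Y)$ with finite mutual information $I$, it provides a variable $\omega$ independent of $X$ and a map $f$ such that $Y=f(X,\omega)$ and, in bits,
$$H(Y\mid\omega)\le I+\log_2(I+1)+4.$$

Apply this to $(x_{1:n},s_{1:n})$, for which $I\le n\log_2K$. For each value of $\omega$, consider the VAE of length $n$ with latent space $\mathsf S$, identity decoder and deterministic encoder $f(\cdot,\omega)$. Take as its prior the law of $f(x_{1:n},\omega)$. Averaged over $\omega$, its divergence $\mathrm{KL}(Q\|P)$ equals
$$H(s_{1:n}\mid\omega)-I(x_{1:n};s_{1:n})\le C\log(n+1).$$
Some value of $\omega$ therefore achieves this bound.

Cut $\{1,\dots,T\}$ into $\lceil T/n\rceil$ blocks of length at most $n$. Use such a code on each block, with the product of the block priors. By (3), each cut adds at most $\log\kappa$ to the divergence. Thus $\mathcal G\le C\log n/n$. Each latent variable depends on at most $n$ observations, so $S_1\le n$.

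*Statement 3.* Use the preceding VAE on the first $\lceil\theta T\rceil\ge n$ steps. On the remaining steps, independently, use the true model and its exact posterior given the remaining observations. The bounds on $\mathcal G$ and $S_1$ follow from Statement 2, (3) and Lemma 6.

On each of the first $\lceil\theta T\rceil$ steps, the marginal of the encoder is a point mass. Since $K\ge2$, Lemma 6 puts it at distance at least $c$ from the true marginal. ∎

### A.3 Proof of Proposition 4

We replace hidden observations by Gaussian noise, as in El Alaoui and Montanari (2022). Fix $\tau>\Lambda$. Under both $Q$ and $P$, adjoin $v=x+\xi/\sqrt\tau$, where $\xi$ is an independent standard Gaussian vector. This leaves $\mathrm{KL}(Q\|P)$ unchanged.

Under $P$, the law of $x$ given $(z,v)$ is Gaussian with mean $(Y+\tau v)/(1+\tau)$ and covariance $I/(1+\tau)$. Any law $\nu$ satisfies $\mathrm{KL}(\nu\|\mathcal N(\mu,\sigma^2I))\ge|\mathbb E_\nu x-\mu|^2/(2\sigma^2)$. The chain rule and Jensen's inequality therefore give
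$$\mathbb E_Q\big|\mathbb E_Q[x-Y+\tau(x-v)\mid v]\big|^2\le2(1+\tau)T\mathcal G.$$

Under $Q$, the density of $x$ given $v$ is proportional to $\mathcal D(x)e^{-\tau|x-v|^2/2}$. Its score has mean zero, so $\mathbb E_Q[\tau(x-v)\mid v]=\mathbb E_Q[\nabla\log\mathcal D(x)\mid v]$. Also $\mathbb E_Q[Y\mid v]=\mathbb E_Q[F(x)\mid v]$. With $\Delta=F-F^\star$, we obtain
$$\mathbb E\big|\mathbb E[\Delta\mid v]\big|^2\le2(1+\tau)T\mathcal G.$$

The same conditional density is $(\tau-\Lambda)$-strongly log-concave. It thus satisfies $\mathrm{Var}f\le\mathbb E|\nabla f|^2/(\tau-\Lambda)$ for Lipschitz $f$ (Brascamp and Lieb, 1976). Applying this to each coordinate of $\Delta$ gives
$$\frac1T\mathbb E|\Delta|^2\le2(1+\tau)\mathcal G+\frac{\mathcal E}{\tau-\Lambda}.$$
Optimising over $\tau$ proves (2).

For the second claim, let $k$ attain the maximum that defines $\gamma$. For a random vector $V$, write
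$$\|V\|^2=\frac1T\mathbb E|V|^2,\qquad\Gamma(V)=\frac1T\sum_{t\le T-k}\mathbb E[V_tV_{t+k}].$$
By the Cauchy–Schwarz inequality, $|\Gamma(V+W)-\Gamma(V)|\le2\|V\|\|W\|+\|W\|^2$.

Talagrand's (1996) inequality states that $W_2^2(\nu,\mathcal N(0,I))\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$. Applied conditionally on $z$, it provides a standard Gaussian vector $\zeta$ with $\|x-Y-\zeta\|^2\le2\mathcal G$. In particular $Y$ is square integrable, as was used above. Since $\Gamma(\zeta)=0$ and $\|\zeta\|=1$,
$$|\Gamma(x-Y)|\le2\sqrt{2\mathcal G}+2\mathcal G.$$

For a mean-field encoder, $\Gamma(x-Y)=\Gamma(x-F)=\Gamma(\nabla\log\mathcal D+\Delta)$. Integration by parts gives $\|\nabla\log\mathcal D\|^2\le\Lambda$. Hence $\gamma\le\Lambda$, and
$$\gamma\le2\sqrt{2\mathcal G}+2\mathcal G+2\sqrt\Lambda\,\|\Delta\|+\|\Delta\|^2.$$

Put $\eta=\mathcal G(1+L_F)^2$. If $\eta\ge1$, the claim follows from $\gamma\le\Lambda$. Otherwise, (2) and $\mathcal E\le(L_F+1+\Lambda)^2$ give $\|\Delta\|^2\le C_\Lambda\sqrt\eta$, and so $\gamma\le C_\Lambda\eta^{1/4}$. ∎

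### A.4 Proof of Proposition 5

**Lower bound.** A small gap would force $\log\mathcal D$ to be almost additive given the latent trajectory. We make this precise and contradict Lemma 7.

Assume $\mathcal G<\infty$. Take $r$ from Lemma 7 and an integer $n$ with $r\le n\le T$. Partition time into $N\ge T/(2n)$ intervals $I$, with lengths between $n$ and $2n$. We use the following consequence of Jensen's inequality:
$$\mathbb Ee^{V}\le M\quad\Longrightarrow\quad\mathbb E|V|=2\,\mathbb EV^+-\mathbb EV\le2\log(1+M)-\mathbb EV.\tag{8}$$

*Step 1: finite memory.* Define
$$A_I=\sum_{t\in I}\log\frac{p_t(z_t\mid z_{t-\mathsf L:t-1})\,g_{Y_t}(x_t)}{q_t(z_t\mid x)}-\log\mathcal D(x_I\mid x_{<I}).$$
Let $\sigma$ range over the at most $B^{\mathsf L}$ values of the latent variables in the lookback before $I$. Let $P(x_I\mid\sigma)$ be the density obtained by running the model from $\sigma$. Bounding the encoder probability of $\sigma$ by one gives
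$$\mathbb E_Q[e^{A_I}\mid x]\le\sum_\sigma\frac{P(x_I\mid\sigma)}{\mathcal D(x_I\mid x_{<I})}.$$
Each term has mean one under $\mathcal D$, so $\mathbb E_Qe^{A_I}\le B^{\mathsf L}$. Moreover, $\sum_I\mathbb E_QA_I=-T\mathcal G$. By (8),
$$\sum_I\mathbb E_Q|A_I|\le2N\log(1+B^{\mathsf L})+T\mathcal G.\tag{9}$$

*Step 2: removing the encoder.* Let $\nu_t$ be the prior law of $z_t$ given all other latent variables, and let $G_t=\sum_{z'}\nu_t(z')g_{y_t(z')}$. Under $P$, the law of $z_t$ given $x$ and the other latent variables is
$$\tilde q_t(z_t)=\nu_t(z_t)\,g_{Y_t}(x_t)/G_t(x_t).$$

Fix a residue class $\mathcal R$ modulo $\mathsf L+1$. Condition on $x$ and on the latent variables outside $\mathcal R$. Each factor of the prior involves at most one time in $\mathcal R$. The variables $(z_t)_{t\in\mathcal R}$ are therefore independent under $P$, with laws $\tilde q_t$. Under $Q$, they are independent with laws $q_t$.

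Put $U_{I,\mathcal R}=\sum_{t\in I\cap\mathcal R}\log\{q_t(z_t\mid x)/\tilde q_t(z_t)\}$. Then $\mathbb E_Qe^{-U_{I,\mathcal R}}\le1$, and the chain rule gives $\sum_I\mathbb E_QU_{I,\mathcal R}\le T\mathcal G$. By (8),
$$\sum_{I,\mathcal R}\mathbb E_Q|U_{I,\mathcal R}|\le(\mathsf L+1)(2N\log2+T\mathcal G).\tag{10}$$

The encoder cancels in $A_I+\sum_{\mathcal R}U_{I,\mathcal R}$. By (3), this sum is within $\log\kappa$ of
$$\Phi_I=a_I(z)+\sum_{t\in I}\log G_t(x_t)-\log\mathcal D(x_I),$$
where $a_I$ and the functions $G_t$ depend only on $z$. From (9) and (10),
$$\sum_I\mathbb E_Q|\Phi_I|\le CN\,\mathsf L\log B+(\mathsf L+2)T\mathcal G.\tag{11}$$

*Step 3: anti-concentration.* Work under $P(\cdot\mid z)$, where the observations are independent. Choose $\lfloor n/r\rfloor$ disjoint $r$-windows $J$ in $I$.

By (3), $\mathbb E[\Phi_I\mid x_J]$ is an additive function minus $\log\mathcal D(x_J)$, up to an error of at most $2\log\kappa$. The density of $x_J$ is at least $e^{-rb}$, so Lemma 7 gives $\mathrm{Var}\,\mathbb E[\Phi_I\mid x_J]\ge e^{-3rb}$. After centring, these projections are orthogonal. Hence $\mathrm{Var}\,\Phi_I\ge cn$.

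Changing one observation changes $\Phi_I$ by at most $4b$. The bounded differences inequality then gives
$$\|\Phi_I\|_4\le|\mathbb E\Phi_I|+C\sqrt n\le C\|\Phi_I\|_2.$$
By the Paley–Zygmund inequality, $|\Phi_I|\ge c\sqrt n$ with probability at least $c$. Thus $\mathbb E_P[e^{-|\Phi_I|/\sqrt n}\mid z]\le e^{-c_0}$ for a constant $c_0>0$.

*Step 4: change of measure.* The Donsker–Varadhan inequality gives
$$c_0\le\mathbb E_Q|\Phi_I|/\sqrt n+\mathbb E_Q\,\mathrm{KL}\big(Q(x_I\in\cdot\mid z)\|P(x_I\in\cdot\mid z)\big).$$
Since $P(\cdot\mid z)$ is a product, these divergences sum to at most $T\mathcal G$. With (11),
$$Nc_0\le\frac{CN\,\mathsf L\log B+(\mathsf L+2)T\mathcal G}{\sqrt n}+T\mathcal G.$$
Take $n=\lceil(C'\mathsf L\log B)^2\rceil$ with $C'$ large. Then $Nc_0/2\le2T\mathcal G$, so $\mathcal G\ge c_0/(8n)$.

**Upper bound.** Let $h$ be a large power of two, and let $n\le h^3$. We first build a VAE of length $n$ with a deterministic encoder, a Markov prior on at most $e^{Ch}$ states, and $\mathrm{KL}(Q\|P)\le Ch$.

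*Step 1: covering the information density.* Put
$$\imath_t=\sum_{u\le t}\log g_{s_u}(x_u)-\log\mathcal D(x_{1:t}).$$
Say that $(s,x)$ *follows* a curve $\chi$ if $|\imath_t-\chi_t|\le3h$ for all $t\le n$. We claim that there is a set $\mathcal C$ of at most $e^{Ch}$ curves, with $\chi_0=0$ and increments at most $2h$, such that $(s,x)\sim P^\star$ follows one of them with probability at least $1-C/h^2$. By restriction, it suffices to treat $n=h^3$.

By (3), $\imath_n-\imath_t$ is within $\log\kappa$ of a function of $(s,x)_{t+1:n}$ that changes by at most $4b$ when one pair $(s_u,x_u)$ changes. Two copies of the model started from different values of $s_t$ can be coupled to disagree at a bounded expected number of times. So $\mathbb E[\imath_n-\imath_t\mid(s,x)_{1:t}]$ is within $C$ of its mean.

Consequently, the martingale $M_t=\mathbb E[\imath_n\mid(s,x)_{1:t}]-\mathbb E\imath_n$ is within $C$ of $\imath_t-\mathbb E\imath_t$. It has bounded increments, because $|\imath_t-\imath_{t-1}|\le2b$.

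Cut $[0,h^3]$ into $h$ intervals of length $h^2$. Let $N_i$ be the least power of two such that $M$ oscillates by at most $h$ on each of $N_i$ equal closed pieces of the $i$-th interval. Azuma's maximal inequality gives
$$\mathbb P(N_i>2^j\mid\text{past})\le2^{j+1}e^{-c2^j}.$$
The $N_i$ thus have bounded conditional fourth moments. By the inequalities of Burkholder and Markov, $\sum_iN_i\le Ch$ with probability at least $1-C/h^2$.

On this event, round $M$ down to $h\mathbb Z$ at the start of each piece. Hold that value until the next piece, and add $\mathbb E\imath_t$. Then $(s,x)$ follows the resulting curve. There are at most $2^{Ch}$ choices of $(N_i)$, and each jump of the rounded process lies in $\{-h,0,h\}$. This proves the claim.

By Markov's inequality, every $x$ outside a set of probability $C/h^2$ therefore has a curve $\chi\in\mathcal C$ with
$$\alpha_\chi(x):=P^\star\big((s,x)\text{ follows }\chi\mid x\big)\ge\frac1{2|\mathcal C|}.\tag{12}$$

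*Step 2: a random graph.* Fix $\chi$ and $x$, and let $W=\lceil e^{7h}\rceil$. Take a root at time $0$, and vertices $\mathsf S\times\{1,\dots,W\}$ at each time $1,\dots,n$. The first coordinate of a vertex is its *label*.

Open each edge from label $s$ at time $t-1$ to label $s'$ at time $t$ independently, with probability $m(s,s')e^{\chi_t-\chi_{t-1}}/W$. For edges from the root, use $\pi(s')$ in place of $m(s,s')$. Call a path from the root to time $n$ *good* if its labels, together with $x$, follow $\chi$.

Let $X$ count the good open paths. Since $P^\star(s\mid x)=P^\star(s)e^{\imath_n}$,
$$\mathbb EX=e^{\chi_n}\sum_{s\text{ good}}P^\star(s)\ge e^{-3h}\alpha_\chi(x).$$

Condition on one good path being open. Any other good path is determined by its excursions away from this one. An excursion from time $u$ to time $v$ must satisfy $\chi_v-\chi_u\le\imath_v-\imath_u+6h$. By (3),
$$\sum_{s_{u+1:v}}P^\star(s_{u+1:v}\mid s_u)\,e^{\imath_v-\imath_u}\le\kappa^2.$$
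The opening probabilities of the excursions that leave at $u$ and return at $v$ therefore sum to at most $\kappa^2e^{6h}/W$. For those that leave at $u$ and never return, the sum is at most $\kappa^2e^{6h}$. So the conditional mean of $X$ is at most
$$(1+n\kappa^2e^{6h}/W)^n\,(1+n\kappa^2e^{6h})\le e^{7h}.$$
Hence $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge e^{-10h}\alpha_\chi(x)$.

*Step 3: the VAE.* For each $\chi\in\mathcal C$, take $\lceil2h|\mathcal C|e^{10h}\rceil$ independent copies of the graph. By (12), with probability at least $1-C/h^2$ over $x$ and the graphs, some copy contains a good open path. Add one default path, with arbitrary labels, on separate vertices.

Give weight $e^{-\chi_n}$ to each open path in a copy built for $\chi$, and weight one to the default path. Each copy has expected total weight one, so the overall weight $Z$ satisfies $\mathbb EZ\le e^{Ch}$. The weights are products of functions of consecutive vertices. After normalisation, they define a Markov prior on at most $e^{Ch}$ states.

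The decoder returns the label of a vertex. The encoder returns the first good open path in a fixed order, or the default path if there is none. In the first case,
$$\log\frac{\mathrm dQ}{\mathrm dP}=\log Z+\chi_n-\imath_n\le\log Z+3h.$$
In the second case, this logarithm is at most $\log Z+2bn$. Averaged over the graphs, $\mathrm{KL}(Q\|P)$ is thus at most $Ch+2bh^3\cdot C/h^2\le Ch$. Some realisation of the graphs achieves this bound.

Concatenating blocks as in Appendix A.2 gives $\mathcal G\le C/h^2$ for $T\ge h^3$, with a Markov prior on at most $e^{C_1h}$ states for a constant $C_1$.

*Step 4: trading states for lookback.* Put $B_0=\lfloor B/K\rfloor\ge2$ and $l=\lceil\mathsf L/2\rceil$. Choose the largest power of two $h$ with $e^{C_1h}\le B_0^{\,l}$. Then $h$ is of order $\mathsf L\log B$. If no sufficiently large $h$ is available, then $\mathsf L\log B$ is bounded, and a constant latent trajectory, which has $\mathcal G\le2b$, suffices.

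Otherwise, cut time into segments of length $l$. The new latent variable at time $t$ consists of the label at time $t$ and one digit in base $B_0$. The digits of a segment spell the name of its last vertex. In a final incomplete segment, the digits are zero.

Under the image of the prior, the segments form a Markov chain, so the lookback is at most $2l-1\le\mathsf L$. There are $KB_0\le B$ latent states, and the encoder is still deterministic. By data processing, the gap does not increase. ∎
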